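# A short proof of weak convergence of a composite iteration for accretive and nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of H. Zhao. In a uniformly convex and 2-uniformly smooth Banach space, a relaxed forward-backward iteration composed with a nonexpansive mapping converges weakly to a common solution, provided that one exists and that the parameters stay in compact subintervals of their admissible ranges. One elementary descent lemma shows both that weak cluster points are solutions and that there is only one of them.

**Keywords:** Accretive operator, nonexpansive operator, forward-backward splitting, weak convergence.

**2010 MSC:** 47H06, 47H09, 47J25.

## 1. Introduction and preliminaries

Many problems in optimization ask for a zero of a sum of two accretive operators that is also fixed by a nonexpansive mapping. Resolvents turn this into a common fixed point problem, to which averaged iterations can be applied. Outside Hilbert spaces, the main difficulty is to identify the weak limit of the iterates.

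Throughout, $E$ is a real Banach space. It is *uniformly convex* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\|u\|\le 1,\quad \|v\|\le 1,\quad \|u-v\|\ge\varepsilon\quad\Longrightarrow\quad \|u+v\|\le 2-2\delta .$$
Such a space is reflexive. Hence every bounded sequence has a weak cluster point, that is, a weak limit of a subsequence, and it converges weakly if it has only one.

If $E$ is smooth, $j(x)$ denotes the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Note that $j(tx)=tj(x)$. A smooth space is *2-uniformly smooth with constant $K$* if
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+K\|y\|^2,\qquad \forall x,y\in E. \tag{1.1}$$
This inequality defines the constant $K$ in Zhao's theorem, so it is one of the hypotheses. See [12] for its equivalence with the definition by the modulus of smoothness.

A mapping $T:E\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $\operatorname{Fix}(T)$ is its set of fixed points. A mapping $A:E\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if
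$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in E.$$
A set-valued operator $B$ is *accretive* if
$$\|x-y\|\le\|x-y+s(\xi-\eta)\|,\qquad \forall s>0,\ \xi\in Bx,\ \eta\in By, \tag{1.2}$$
and *$m$-accretive* if, in addition, $I+sB$ is onto for every $s>0$. In that case (1.2) shows that the resolvent $J_s=(I+sB)^{-1}$ is a nonexpansive mapping defined on $E$.

Reich [10] proved weak convergence of the Mann iteration in uniformly convex spaces with a Fréchet differentiable norm. López, Martín-Márquez, Wang and Xu [8] studied forward-backward splitting for accretive operators, and Qin and Yao [9] studied a Mann-like scheme for accretive and nonexpansive operators. Theorem 2.1 below is due to Zhao [13, Theorem 2.1]. The proof there quotes four substantial results:

- Xu's characterization of uniform convexity by a convex gauge function [12];
- Bruck's inequality for nonexpansive mappings [3];
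- Browder's demiclosedness principle [2], to show that weak cluster points are solutions;
- a lemma on spaces whose dual has the Kadec-Klee property [5], to show that the cluster point is unique.

Our proof uses none of these. The last two are both replaced by Lemma 1.3, which amounts to letting $t\to0$ in $d^2\le(1-t)^2d^2+Ct^2$. The first two give way to two direct consequences of the definition of uniform convexity. Beyond the definitions, we use only reflexivity and the weak lower semicontinuity of the norm.

Several ingredients are classical. Lemma 1.1 is a form of Schu's lemma [11], and Lemma 1.2 is the qualitative fact behind [2, 3]. Goebel [6] minimized a distance over approximate fixed points to prove their existence in exact form. The choice of indices in Lemma 1.3 is the greedy step of convex approximation theory [4, 7]. Applying blocks of the iteration to the segment between an iterate and a solution, as in Step 3 below, is Reich's idea [10]. Our contribution is Lemma 1.3 and its double use, for which we know no earlier source. Unlike Browder's principle, this lemma needs smoothness, which the theorem assumes anyway.

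**Lemma 1.1.** *Let $E$ be uniformly convex. Suppose that $\|u_n\|,\|v_n\|\le\rho_n\le M$ and $t_n\in[c,1-c]$, where $M,c>0$. If $\rho_n-\|(1-t_n)u_n+t_nv_n\|\to0$, then $u_n-v_n\to0$.*

*Proof.* Let $\varepsilon>0$, and let $\delta$ correspond to $\varepsilon/M$. If $\|u_n-v_n\|\ge\varepsilon$, then $2\rho_n\ge\varepsilon$ and $\|u_n+v_n\|\le(2-2\delta)\rho_n\le2\rho_n-\delta\varepsilon$. Therefore
$$\|(1-t_n)u_n+t_nv_n\|\le c\|u_n+v_n\|+(1-t_n-c)\|u_n\|+(t_n-c)\|v_n\|\le\rho_n-c\delta\varepsilon .$$
This can happen for only finitely many $n$. $\square$

**Lemma 1.2.** *Let $E$ be uniformly convex, let $U_n:E\to E$ be nonexpansive, and let $\{a_n\},\{b_n\}$ be bounded sequences with $\|a_n-b_n\|-\|U_na_n-U_nb_n\|\to0$. Then, for every $t\in(0,1)$,*
$$U_n\big((1-t)a_n+tb_n\big)-(1-t)U_na_n-tU_nb_n\to0 .$$

*Proof.* Put $z_n=(1-t)a_n+tb_n$ and
$$u_n=\frac{U_nb_n-U_nz_n}{1-t},\qquad v_n=\frac{U_nz_n-U_na_n}{t}.$$
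Both vectors have norm at most $\rho_n=\|a_n-b_n\|$, and $(1-t)u_n+tv_n=U_nb_n-U_na_n$. By Lemma 1.1, $t(1-t)(v_n-u_n)\to0$, which is the assertion. $\square$

**Lemma 1.3** (descent). *Let $E$ satisfy (1.1), and let $w$ be a weak cluster point of a bounded sequence $\{x_n\}$. Let $\mathcal Z$ be a nonempty set of bounded sequences in $E$, and put*
$$d=\inf_{\{z_n\}\in\mathcal Z}\ \limsup_{n\to\infty}\|z_n-w\| .$$
*Suppose that*
$$d\le\limsup_{n\to\infty}\|(1-t)z_n+tx_{k_n}-w\| \tag{1.3}$$
*for all $\{z_n\}\in\mathcal Z$, all $t\in(0,1)$ and all choices of indices $k_n\ge n$. Then $d=0$.*

*Proof.* Put $M=\sup_n\|x_n-w\|$ and let $\{z_n\}\in\mathcal Z$. Since $w$ is a weak cluster point, for each $n$ we can choose $k_n\ge n$ with $\langle x_{k_n}-w,j(z_n-w)\rangle\le2^{-n}$. By (1.1),
$$\|(1-t)(z_n-w)+t(x_{k_n}-w)\|^2\le(1-t)^2\|z_n-w\|^2+2^{-n}+KM^2t^2 .$$
Take the upper limit, use (1.3), and then take the infimum over $\mathcal Z$. This gives $d^2\le(1-t)^2d^2+KM^2t^2$, that is, $(2-t)d^2\le KM^2t$. Let $t\to0$. $\square$

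## 2. Main results

**Theorem 2.1.** *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$. Suppose that $B:D(B)\subset E\to2^E$ is $m$-accretive, $A:E\to E$ is $\alpha$-inverse strongly accretive, $T:E\to E$ is nonexpansive, and*
$$F=(A+B)^{-1}(0)\cap\operatorname{Fix}(T)\ne\emptyset .$$
*Let $0<\underline\alpha\le\alpha_n\le\bar\alpha<1$ and $0<r\le r_n\le\bar r<2\alpha/K$ for all $n$. Then, for every $x_0\in E$, the sequence*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\,T(I+r_nB)^{-1}(x_n-r_nAx_n),\qquad n\ge0,$$
*converges weakly to a point of $F$.*

In [13] the letter $\alpha$ also denotes the lower bound for $\alpha_n$. Here the two constants are independent, so both readings are covered.

*Proof.* For $0<s\le\bar r$, inequality (1.1) and the assumption on $A$ give
$$\|x-y-s(Ax-Ay)\|^2\le\|x-y\|^2-s(2\alpha-Ks)\|Ax-Ay\|^2 . \tag{2.1}$$
Hence $S_s=J_s(I-sA)$ is nonexpansive. By the definition of $J_s$,
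$$y=S_sx\iff \frac{x-y}{s}-Ax\in By , \tag{2.2}$$
so $\operatorname{Fix}(S_s)=(A+B)^{-1}(0)$. The mappings $W_n=\alpha_nI+(1-\alpha_n)TS_{r_n}$ are therefore nonexpansive and fix every point of $F$. Since $x_{n+1}=W_nx_n$, the sequence $\|x_n-p\|$ is nonincreasing, and thus convergent, for every $p\in F$. In particular, $\{x_n\}$ is bounded.

**Step 1: $x_n-Tx_n\to0$ and $x_n-S_rx_n\to0$.**

Fix $p\in F$, let $\rho=\lim_n\|x_n-p\|$, and put
$$y_n=S_{r_n}x_n,\qquad u_n=x_n-p-r_n(Ax_n-Ap),\qquad v_n=y_n-p .$$
By (2.2), $\xi_n=(x_n-y_n)/r_n-Ax_n$ lies in $By_n$. Also $-Ap\in Bp$ and $r_n(\xi_n+Ap)=u_n-v_n$. So (1.2) with $s=r_n/2$ gives $\|v_n\|\le\frac12\|u_n+v_n\|$, and hence $\|v_n\|\le\|u_n\|$. Together with (2.1), this yields
$$\|Ty_n-p\|\le\|v_n\|\le\tfrac12\|u_n+v_n\|\le\|u_n\|\le\|x_n-p\| . \tag{2.3}$$

The norm of $x_{n+1}-p=(1-\alpha_n)(Ty_n-p)+\alpha_n(x_n-p)$ tends to $\rho$. Lemma 1.1 with $\rho_n=\|x_n-p\|$ gives $x_n-Ty_n\to0$, so all five terms of (2.3) tend to $\rho$. Now Lemma 1.1 gives $u_n-v_n\to0$. Moreover, by (2.1),
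$$r(2\alpha-K\bar r)\|Ax_n-Ap\|^2\le\|x_n-p\|^2-\|u_n\|^2\to0 .$$
Thus $x_n-y_n=u_n-v_n+r_n(Ax_n-Ap)\to0$, and
$$\|x_n-Tx_n\|\le\|x_n-Ty_n\|+\|y_n-x_n\|\to0 .$$
Finally, $y_n=J_r(y_n+r\xi_n)$, so
$$\|y_n-S_rx_n\|\le\|y_n+r\xi_n-(x_n-rAx_n)\|=(1-r/r_n)\|x_n-y_n\|\to0 ,$$
and hence $x_n-S_rx_n\to0$.

**Step 2: every weak cluster point $w$ of $\{x_n\}$ lies in $F$.**

Let $U$ be $T$ or $S_r$, and let $\mathcal Z$ consist of all bounded sequences $\{z_n\}$ with $z_n-Uz_n\to0$. Any two members of $\mathcal Z$ satisfy the hypothesis of Lemma 1.2 with $U_n=U$, so $\mathcal Z$ is convex. By Step 1, it contains $\{x_{k_n}\}$ whenever $k_n\ge n$. Thus (1.3) holds by the definition of $d$, and Lemma 1.3 gives $d=0$. Since
$$\|w-Uw\|\le2\|z_n-w\|+\|z_n-Uz_n\|,$$
we obtain $\|w-Uw\|\le2d=0$. Hence $w\in\operatorname{Fix}(T)\cap\operatorname{Fix}(S_r)=F$.

**Step 3: any two weak cluster points $p$ and $w$ coincide.**

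Let $t\in(0,1)$ and $k_n\ge n$. Choose $m_n>k_n$ with $x_{m_n}\rightharpoonup p$, and put $U_n=W_{m_n-1}\cdots W_{k_n}$. This mapping is nonexpansive, sends $x_{k_n}$ to $x_{m_n}$, and fixes $p$ and $w$ by Step 2. Since $\|x_{k_n}-p\|-\|x_{m_n}-p\|\to0$, Lemma 1.2 gives
$$U_n\big((1-t)p+tx_{k_n}\big)-(1-t)p-tx_{m_n}\to0 .$$
Therefore $U_n((1-t)p+tx_{k_n})\rightharpoonup p$. By weak lower semicontinuity of the norm,
$$\|p-w\|\le\liminf_{n\to\infty}\big\|U_n\big((1-t)p+tx_{k_n}\big)-U_nw\big\|\le\limsup_{n\to\infty}\|(1-t)p+tx_{k_n}-w\| .$$
This is (1.3) for the set $\mathcal Z$ whose only member is the constant sequence $p$. Lemma 1.3 gives $p=w$.

The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, which lies in $F$, and it converges weakly to that point. $\square$

Taking $T=I$ gives the relaxed forward-backward method.

**Corollary 2.2.** *Let $E$, $A$, $B$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 2.1, with $(A+B)^{-1}(0)\ne\emptyset$. Then every sequence satisfying $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}(x_n-r_nAx_n)$ converges weakly to a zero of $A+B$.*

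The operator $A=0$ is $\alpha$-inverse strongly accretive for every $\alpha>0$, which gives the next result. Its case $T=I$ is the relaxed proximal point algorithm.

**Corollary 2.3.** *Let $E$, $B$, $T$ and $\{\alpha_n\}$ be as in Theorem 2.1, with $B^{-1}(0)\cap\operatorname{Fix}(T)\ne\emptyset$, and let $0<r\le r_n\le\bar r<\infty$. Then every sequence satisfying $x_{n+1}=\alpha_nx_n+(1-\alpha_n)TJ_{r_n}x_n$ converges weakly to a point of $B^{-1}(0)\cap\operatorname{Fix}(T)$.*

## 3. Applications

We recover two consequences stated in [13]. In this section $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $0<\underline\alpha\le\alpha_n\le\bar\alpha<1$.

**Theorem 3.1.** *Let $B$ be maximal monotone on $H$ and let $A:H\to H$ be $\alpha$-inverse strongly monotone, with $F=(A+B)^{-1}(0)\cap\operatorname{Fix}(T)\ne\emptyset$. If $0<r\le r_n\le\bar r<2\alpha$, then the iteration of Theorem 2.1 converges weakly to a point of $F$.*

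*Proof.* The space $H$ is uniformly convex and satisfies (1.1) with $j=I$ and $K=1$. Maximal monotone operators are $m$-accretive by Minty's theorem [1]. Apply Theorem 2.1. $\square$

**Theorem 3.2.** *Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that some minimizer of $g$ is fixed by $T$. Let $0<r\le r_n\le\bar r<\infty$, $x_0\in H$, and*
$$y_n=\operatorname*{argmin}_{z\in H}\Big\{g(z)+\frac{\|z-x_n\|^2}{2r_n}\Big\},\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Ty_n .$$
*Then $\{x_n\}$ converges weakly to a minimizer of $g$ that is fixed by $T$.*

*Proof.* The subdifferential $\partial g$ is maximal monotone, its zeros are the minimizers of $g$, and $y_n=(I+r_n\partial g)^{-1}x_n$; see [1]. Apply Corollary 2.3. $\square$
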